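\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{\mathbb{R}}
\newcommand\C{\mathbb{C}}
\newcommand\E{\mathbb{E}}
\newcommand\prb{\mathbb{P}}
\newcommand\one{\mathbf{1}}
\newcommand\eps{\varepsilon}
\newcommand\tO{\widetilde{O}}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\title{How many angles must be read to smooth\\ a complex signal on a graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random multi-type spanning forests yield Monte-Carlo estimators for smoothing complex signals, under a sampling condition on the cycles of the graph. We study how many edge angles any algorithm must read to reach a small root-mean-square error $\eps$ at each node. The graph is known, simple and unweighted, the signal is bounded by one, and the regularization parameters are at most the degrees. On every such graph, forests are optimal up to an absolute constant among non-adaptive algorithms, and adaptivity gains at most a factor $O(1/\eps)$. This gain does occur, up to logarithms: for $n$ nodes and a uniform parameter $q\le1$, the optimal worst-case number of angles is $\widetilde\Theta(\min\{n^2,n/(q\eps)\})$. It becomes $\Theta(\min\{n^2,n/(q\eps^2)\})$ if either adaptivity or the sampling condition is dropped.
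\end{abstract}

\noindent\textbf{Keywords:} magnetic Laplacian, spanning forests, graph smoothing, query complexity, lower bounds, control variates

\section{Introduction}

A \emph{connection} on a graph $G=(V,E)$ assigns an angle $\theta(u,v)=-\theta(v,u)\in\R/2\pi\mathbb Z$ to each oriented edge. In synchronization and ranking, each angle is a measurement. The regularity of a signal $f\in\C^V$ is then described by the magnetic Laplacian,
$$f^*L_\theta f=\sum_{uv\in E}|f(v)-e^{i\theta(u,v)}f(u)|^2,$$
and Tikhonov smoothing replaces a signal $g$ by
\begin{equation}\label{eq:smooth}
f_\theta=(L_\theta+Q)^{-1}Qg,\qquad Q=\mathrm{diag}(q_v),\quad q_v>0.
\end{equation}
Jaquard \emph{et al.}~\cite{source} estimate $f_\theta$ without bias by transporting $g$ along a random multi-type spanning forest (MTSF). Their forests are drawn with a variant~\cite{KK,FB22} of Wilson's algorithm~\cite{wilson}, which requires the total angle $\theta_C$ of each cycle to satisfy the \emph{sampling condition}
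\begin{equation}\label{eq:cond}
\cos\theta_C\ge0\quad\text{for every simple cycle $C$ of $G$.}
\end{equation}
An attraction of the method is that it inspects only part of a dense graph. It does, however, spend effort on loops that it later erases, and its error guarantee calls for $\eps^{-2}$ forests. We ask whether the angles read for these two reasons are needed.

The cost of the sampler is well understood~\cite{marchal,FB24}, and the estimators are developed further in~\cite{JABT}. These works analyze particular algorithms. The closest lower bounds we know of concern one coordinate of a linear system, at constant accuracy, on specially built matrices~\cite{AKP,FLP}. The algorithms in those papers also scale at least as $\eps^{-2}$.

We prove lower bounds that hold on \emph{each} simple unweighted graph, when the $q_v$ are at most the degrees. They show that the forest estimator is optimal among algorithms that choose their edges in advance. We then show that Condition~\eqref{eq:cond}, introduced to make the sampler work, allows an adaptive estimator to replace $\eps^{-2}$ by $\eps^{-1}$ in the worst case, up to logarithms, and that no further gain is possible. Polynomial gains from adaptivity in Monte-Carlo mean computation were found by Heinrich~\cite{heinrich}, for inputs with a bounded mixed norm. Here a comparable structure has to be extracted from a condition on cycles.

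Section~\ref{sec:model} describes the cost model. Section~\ref{sec:main} states the main results, and Section~\ref{sec:ex} treats extremal graphs. The proofs are in Appendices~\ref{app:walks}, \ref{app:lower} and~\ref{app:upper}.

\section{Counting the angles that are read}\label{sec:model}

Throughout, $G$ is connected, simple and unweighted, with $n\ge2$ nodes of degrees $d_v$, and
$$0<q_v\le d_v,\qquad q=\min_v q_v,\qquad \|g\|_\infty\le1 .$$
A connection is \emph{admissible} if it satisfies~\eqref{eq:cond}. For an angle $\alpha$, $|\alpha|\in[0,\pi]$ is its distance to $0$ on the circle. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log n$. All constants are absolute.

A randomized algorithm knows $G,Q,g,\eps$, and computes for free. It pays one unit for each edge whose angle it reads. It is \emph{$\eps$-accurate} if its output $\check f$ satisfies
$$\E|\check f(x)-f_\theta(x)|^2\le\eps^2$$
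for every node $x$, every $g$ and every admissible $\theta$. Its \emph{cost} is the largest expected number of edges read, over these inputs. It is \emph{non-adaptive} if it draws the set of edges to be read before seeing any angle. Algorithms may be biased and nonlinear.

Let $L$ be the ordinary Laplacian. Our bounds are expressed through
\begin{equation}\label{eq:W}
\Gamma=(L+Q)^{-1},\qquad W(t)=\sum_{v\in V}d_v\min\{1,\,t\,\Gamma_{vv}\}.
\end{equation}
The quantity $d_v\Gamma_{vv}$ is the expected number of moves out of $v$ in Wilson's algorithm, erased loops included. Thus $W(t)$ counts the moves of $t$ runs, capped at each node by its degree. We have
\begin{equation}\label{eq:diag}
1/2\le d_v\Gamma_{vv}\le1+1/q .
\end{equation}

The estimator $\tilde f$ of~\cite{source} transports the value of $g$ at each root to the rest of its tree, and vanishes on unicycles. For admissible $\theta$ it has mean $f_\theta$~\cite[Proposition 1]{source}. The next statement is a consequence of Wilson's stack construction.

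\begin{prop}\label{prop:forest}
The average of $m$ independent copies of $\tilde f$ can be computed non-adaptively at cost at most $W(m)$, and is $m^{-1/2}$-accurate. The same cost and accuracy are achievable non-adaptively for all connections, admissible or not.
\end{prop}

\section{Optimal numbers of angles}\label{sec:main}

We begin with the lower bounds.

\begin{prop}\label{prop:lower}
There are constants $c,\eps_0>0$ such that, for every $G$ and $Q$ as in Section~\ref{sec:model} and every $\eps\le\eps_0$:
\begin{itemize}
\item[a)] every $\eps$-accurate algorithm has cost at least $c\,W(\eps^{-1})$;
\item[b)] every non-adaptive $\eps$-accurate algorithm has cost at least $c\,W(\eps^{-2})$.
\end{itemize}
Both bounds hold for the constant signal $g=\one$.
\end{prop}

By b), the forest estimator is an optimal non-adaptive algorithm on each graph, up to a constant. By a), at any fixed accuracy $\eps\le\eps_0$ it is within a constant factor of all algorithms. Knowing the graph therefore does not remove the cost of the erased loops.

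The two bounds differ by a factor of at most $1/\eps$. Our second main result closes this gap from above, up to logarithms, whenever $q\ge1$.

\begin{prop}\label{prop:upper}
For every $G$ and $Q$ as in Section~\ref{sec:model} and every $\eps\in(0,1)$, there is an unbiased $\eps$-accurate algorithm of cost
$$\tO\Big(\sum_{v\in V}\min\Big\{d_v,\ \frac{1+1/q}{\eps}\Big\}\Big).$$
In particular, if $q\ge1$ and $\eps\le\eps_0$, the optimal cost on $G$ is $\widetilde\Theta(W(\eps^{-1}))$.
\end{prop}

The reason is that, in a well-connected graph, disjoint inconsistent cycles can be chained into one long cycle, to which~\eqref{eq:cond} applies. Large inconsistencies must then be concentrated on few nodes. A non-adaptive algorithm has to guard against every node being one of them, whereas an adaptive algorithm can locate them. This leads to the following approximation of the connection, which involves neither $Q$ nor $g$.

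\begin{prop}\label{prop:learn}
Let $1\le k\le n$ be an integer. There is an adaptive procedure that reads $\tO(\sum_v\min\{d_v,k\})$ angles and returns a connection $\hat\theta$ with the following property. If $\theta$ is admissible then, with probability at least $1-1/n$,
\begin{equation}\label{eq:form}
\sum_{uv\in E}|\theta(u,v)-\hat\theta(u,v)|^2(\varphi_u^2+\varphi_v^2)\le\frac Pk\big(\|\varphi\|^2+\varphi^\top L\varphi\big)\quad\text{for all }\varphi\in\R^V,
\end{equation}
where $1\le P=O(\log^{11}n)$ depends only on $n$.
\end{prop}

The estimator of Proposition~\ref{prop:upper} computes $f_{\hat\theta}$ exactly and uses it as a control variate. With $k\approx(1+1/q)/\eps$, one sample of the correction has variance $\tO(\eps)$, so that $\tO(1/\eps)$ samples suffice.

\section{Extremal graphs}\label{sec:ex}

\subsection{Complete graphs and windmills}

The \emph{windmill} of order $s\ge2$ consists of $s$ copies of the complete graph $K_{s+1}$ sharing one node. It has $n=s^2+1$ nodes.

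\begin{prop}\label{prop:ex}
Let $Q=qI$ and $\eps\le\eps_0$. Every algorithm, adaptive or not, has cost $\Omega(W(\eps^{-2}))$ in each of the following cases:
\begin{itemize}
\item[a)] $G=K_n$, $q\le1$, and $\eps$-accuracy and cost are taken over all connections;
\item[b)] $G$ is the windmill of order $s$, $q=s/n$, and they are taken over admissible connections.
\end{itemize}
\end{prop}

For $Q=qI$ with $q\le1$, Equation~\eqref{eq:diag} gives $W(t)\le\min\{n^2,2nt/q\}$. The complete graph attains this order, since $\Gamma_{vv}\ge1/(nq)$. Propositions~\ref{prop:forest}, \ref{prop:lower}, \ref{prop:upper} and~\ref{prop:ex}a) thus determine the optimal cost on $K_n$, and in the worst case over $n$-node graphs, for $\eps\le\eps_0$:
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{l|cc}
 & non-adaptive & adaptive\\\hline
all connections & $\Theta(\min\{n^2,n/(q\eps^2)\})$ & $\Theta(\min\{n^2,n/(q\eps^2)\})$\\
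admissible connections & $\Theta(\min\{n^2,n/(q\eps^2)\})$ & $\widetilde\Theta(\min\{n^2,n/(q\eps)\})$
\end{tabular}
\end{center}

\subsection{Discussion}

On $K_n$ with $q=1$ and $\eps=n^{-1/2}$, a non-adaptive algorithm must read a constant fraction of all angles, while the optimum is $\widetilde\Theta(n^{3/2})$. On the windmill of order $\lceil\eps^{-2}\rceil$, the ratio $W(\eps^{-2})/W(\eps^{-1})$ is also of order $1/\eps$, yet forests are optimal among all algorithms. Both ends of the range left by Propositions~\ref{prop:forest} and~\ref{prop:lower}a) therefore occur.

The lower bounds apply to running time as well. The upper bound of Proposition~\ref{prop:upper} counts angles only: the algorithm uses the whole graph and solves a linear system, and its logarithmic factors are large. Also, the bounds concern the worst admissible connection. They leave room for the gains that variance reduction brings on particular inputs in~\cite{source,JABT}.

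\section{Conclusion}

In the model of Section~\ref{sec:model}, the number of angles that non-adaptive smoothing requires on a given graph is described by Wilson's algorithm. Adaptivity can save a factor $1/\eps$, up to logarithms, and no more. In the worst case, this saving is due to the sampling condition. We have not determined the adaptive cost of each individual graph when $q$ is small. Weighted graphs and the removal of the logarithms are also left open.

\appendix

\section{Killed walks and stacks}\label{app:walks}

At a node $u$, the \emph{killed walk} moves to each neighbor with probability $1/(d_u+q_u)$, and otherwise stops. Started from $x$, it crosses each oriented edge $(u,v)$ on average $\Gamma_{xu}$ times. Equation~\eqref{eq:smooth} reads
\begin{equation}\label{eq:mean}
(d_u+q_u)f_\theta(u)=\sum_{v\sim u}e^{-i\theta(u,v)}f_\theta(v)+q_ug(u).
\end{equation}
Iterating gives the Feynman--Kac formula~\cite[Proposition 2.2]{JABT}
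\begin{equation}\label{eq:FK}
f_\theta(x)=\E\big[e^{-i\theta(w_x)}g(\mathrm{end}(w_x))\big],
\end{equation}
where $w_x$ is the killed walk from $x$ and $\theta(w_x)$ is the sum of its angles. In particular $\|f_\theta\|_\infty\le1$.

To obtain~\eqref{eq:diag}, use $1/\Gamma_{vv}=\min\{\varphi^\top(L+Q)\varphi:\varphi_v=1\}$. The indicator of $v$ bounds this minimum by $d_v+q_v\le2d_v$. In the other direction, each neighbor $u$ contributes at least $(1-\varphi_u)^2+q\varphi_u^2\ge q/(1+q)$.

\begin{proof}[Proof of Proposition~\ref{prop:forest}]
Give each node an infinite stack of independent instructions (move or stop) of the killed walk. If top instructions form a directed cycle, possibly of length two, they may be removed, or \emph{popped}. Wilson~\cite{wilson} shows that popping almost surely terminates, and that the set of popped instructions does not depend on the order. Call an instruction \emph{exposed} if it is ever on top, and read the edges of all exposed moves. This choice does not depend on $\theta$.

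A walk from $x$ that follows the stacks from their tops, erasing its loops, performs a legal sequence of pops. So it uses exposed instructions only. Once it stops, the top instructions lead from $x$ to a stop, and nothing more can be popped at $x$. The expected number of exposed moves at $x$ is therefore $d_x\Gamma_{xx}$. With $m$ independent systems of stacks, on average at most $\sum_x\min\{d_x,md_x\Gamma_{xx}\}=W(m)$ edges are read.

The MTSF sampler~\cite[Appendix B.2]{source} runs loop-erased killed walks, except that it keeps a loop $C$ with probability $1-\cos\theta_C$ and then ends the current walk. When driven by the stacks, it too performs a legal sequence of pops, so all the angles it needs have been read. Since $\tilde f$ is unbiased and $|\tilde f(x)|\le1$, the first claim follows. For the second, average~\eqref{eq:FK} over the $m$ systems, following the stacks from their tops for each $x$.
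\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

In this appendix $g=\one$. We take $\eps_0=\min\{1/64000,1/(16M_0)\}$, with $M_0$ as in the next lemma.

\subsection{A counting lemma}

The following is an integrated Cram\'er--Rao argument, in the spirit of~\cite{GL}.

\begin{lemma}\label{lem:count}
There is a constant $M_0\ge100$ with the following property. Let $M_0\le M\le8N$ and $Y:\{0,1\}^N\to[0,2]$. Suppose that changing a $0$ into a $1$ increases $Y$ by at least $1/(2M)$ whenever the result has at most $M/100$ ones. If an algorithm reads bits adaptively and estimates $Y$ with mean-square error at most $\eps^2\le\eps_0^2$ on every input, then on some input it reads on average $\Omega(N\min\{1,1/(M\eps^2)\})$ bits.
\end{lemma}

\begin{proof}
Let $s$ be the largest expected number of bits read. We may assume $s\le N/2$. Set $r=\lfloor M/100\rfloor\ge M/200$ and $\rho_0=r/(10N)\le1/2$. Let the bits $\xi_v$ be independent with mean $\rho\le\rho_0$. The probability of at least $r$ ones is at most $(N\rho)^r/r!\le(e/10)^r$, which is at most $1/(24M)$ if $M_0$ is large enough.

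Let $S$ be the set of bits read, $T$ the output, and $\beta(\rho)=\E(Y-T)$. This is a polynomial in $\rho$, with $|\beta|\le\eps$ and
$$\beta'(\rho)=\frac1{\rho(1-\rho)}\,\E\Big[(Y-T)\sum_v(\xi_v-\rho)\Big].$$
The event $v\notin S$ is determined by the coins and the other bits, and on this event so is $T$. Let $\Delta_vY\ge-2$ be the increment of $Y$ in bit $v$. The unread bits contribute
$$\sum_v\E[\one_{v\notin S}\,\Delta_vY]\ge\frac{N-s}{2M}-\frac{3N}{24M}\ge\frac N{8M}.$$
By Wald's identity, $\sum_{v\in S}(\xi_v-\rho)$ has second moment at most $s\rho(1-\rho)$. Cauchy--Schwarz then gives $\beta'(\rho)\ge N/(8M)-\eps\sqrt{2s/\rho}$. Integrating over $[0,\rho_0]$,
$$2\eps\ge\frac1{16000}-2\eps\sqrt{2s\rho_0}.$$
Hence $s\rho_0=\Omega(\eps^{-2})$, and $\rho_0\le M/N$ concludes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

Fix a node $x$ and put $M=1/\Gamma_{xx}\le2d_x$. For a set $F$ of neighbors of $x$, let $\theta^F(x,v)=\pi/2$ for $v\in F$, with angle $0$ on all other edges. A simple cycle through $x$ enters it once and leaves it once, so its angle is $0$ or $\pm\pi/2$. Thus $\theta^F$ is admissible. Write $f_F$ for the smoothed signal, so that $f_\emptyset=\one$. Let $s_x$ be the expected number of edges read at $x$ when $\theta=0$. The cost is at least $\frac12\sum_xs_x$.

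\medskip\noindent\emph{Part a).} We hide a small defect in the trivial connection. This is the usual sensitivity argument, used for exact deterministic computation on gain graphs in~\cite{katende}. Expanding the squares and using~\eqref{eq:mean} shows that $f=f_F$ satisfies
$$\big[(L+Q)(\one-|f|^2)\big](u)=\sum_{v\sim u}|e^{-i\theta^F(u,v)}f(v)-f(u)|^2+q_u|1-f(u)|^2 .$$
Let $\tau=\|f-\one\|_\infty$. If $\tau\le1/5$, the right-hand side at $x$ is at least $|F|(\sqrt2-2\tau)^2\ge|F|$. As $\Gamma$ has nonnegative entries, $2\tau\ge1-|f(x)|^2\ge|F|/M$. In all cases, $\tau\ge\min\{1/5,|F|/(2M)\}$.

Take $|F|=j=\lceil8\eps M\rceil\le d_x$. Some node $y$ then has $|f_F(y)-1|\ge4\eps$. Run the algorithm on $0$ and on $\theta^F$ with the same coins. If the first run reads no edge between $x$ and $F$, the outputs agree, and their squared errors at $y$ add up to at least $8\eps^2$. This event therefore has probability at most $1/4$. Averaging over $F$ of size $j$ gives $js_x/d_x\ge3/4$. Since $j\le\max\{1,16\eps M\}$,
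\begin{equation}\label{eq:needle}
s_x\ge\tfrac34\,d_x\min\{1,\Gamma_{xx}/(16\eps)\}.
\end{equation}
Summing over $x$ proves a).

\medskip\noindent\emph{Part b).} Put $\mu_x=\min\{1,\Gamma_{xx}/\eps^2\}$ and $U_x=\{v\sim x:\Gamma_{vv}\le\Gamma_{xx}\}$. Call $x$ \emph{good} if $|U_x|\ge d_x/4$. Then
$$W(\eps^{-2})=\sum_{uv\in E}(\mu_u+\mu_v)\le2\sum_x|U_x|\mu_x\le2\sum_{x\text{ good}}d_x\mu_x+\tfrac12W(\eps^{-2}).$$
It suffices to show $s_x=\Omega(d_x\mu_x)$ for good $x$. If $M<M_0$, this follows from~\eqref{eq:needle}. Otherwise we apply Lemma~\ref{lem:count} to $Y(F)=1-\mathrm{Re}\,f_F(x)$ for $F\subseteq U_x$, with $N=|U_x|\ge M/8$. A non-adaptive algorithm reads on average at most $s_x$ of these bits, whatever $F$ is. Only the hypothesis on increments remains to be checked.

Let $R$ be the inverse of the submatrix of $L+Q$ indexed by $V\setminus\{x\}$. It counts the crossings made before the walk hits $x$, so that
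$$0\le R_{uv}\le\Gamma_{uv}\le\sqrt{\Gamma_{uu}\Gamma_{vv}}\le1/M\qquad(u,v\in U_x).$$
Let $a_0$ be the indicator of the neighbors of $x$. The vector $p=Ra_0$ lists the probabilities of hitting $x$. On $V\setminus\{x\}$ we have $RQ\one=\one-p$, and the Schur complement formula gives $M=d_x+q_x-a_0^\top p$. Put $a=a_0-(1-i)\one_F$. Eliminating the other nodes from~\eqref{eq:mean},
$$f_F(x)=\frac{q_x+a^*(\one-p)}{d_x+q_x-a^*Ra}=\frac{M-(1+i)\sum_{v\in F}(1-p_v)}{M+2\sum_{v\in F}p_v-2\sum_{u,v\in F}R_{uv}}.$$
Hence $Y=A/(1+B)$, where
$$MA=\sum_{v\in F}(1+p_v)-2\sum_{u,v\in F}R_{uv},\qquad MB=2\sum_{v\in F}p_v-2\sum_{u,v\in F}R_{uv}.$$
Within the range $|F|\le M/100$ we have $|A|,|B|\le0.02$. Adding a node increases $A$ by at least $0.96/M$, and changes $B$ by at most $2/M$. So $Y$ increases by at least $(0.96/1.02-0.04/0.98^2)/M\ge1/(2M)$. \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

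Put $M=nq$. In both cases $1/M\le\Gamma_{vv}\le3/M$. For $K_n$, this holds because the nonzero eigenvalues of $L$ equal $n$. For the windmill, $M=s$ and the nonzero eigenvalues are $1$, $s+1$ and $n$. Call \emph{blades} the $s$ cliques left by deleting the shared node. The eigenspace of $1$ lies in the span of their indicators, so it contributes at most $1/s$ to $\Gamma_{vv}$. The larger eigenvalues together contribute at most $1/s$.

If $M<M_0$, then $W(\eps^{-1})=2|E|$ and Proposition~\ref{prop:lower}a) suffices. Assume $M\ge M_0$. Orient the edges, give angle $\pi/2$ to those of a set $F$ and $0$ to the others, and set
$$Y(F)=1-\frac1n\sum_vf_\theta(v)=\frac1M\min_{z\in\C^V}\big(q\|z-\one\|^2+z^*L_\theta z\big)\in[0,1].$$
An $\eps$-accurate output yields an estimate of $Y$ with mean-square error at most $\eps^2$. We have $\one-f_\theta=\Gamma(L_\theta-L)f_\theta$, and all entries of $\Gamma$ are at most $3/M$. So $\|\one-f_\theta\|_\infty\le6\sqrt2|F|/M\le0.1$ when $|F|\le M/100$. For $e=(u,v)\in F$, use $f_\theta$ as a competitor in the minimum defining $Y(F\setminus\{e\})$:
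$$M\big(Y(F)-Y(F\setminus\{e\})\big)\ge|f_\theta(v)-if_\theta(u)|^2-|f_\theta(v)-f_\theta(u)|^2\ge(\sqrt2-0.2)^2-0.2^2>1 .$$
Lemma~\ref{lem:count}, with one bit per edge, proves a).

For b), use $N=s$ bits. Independently in each blade $j$, choose $e_j$ uniformly among its $b=\binom s2$ edges, and put it in $F$ when bit $j$ is $1$. A simple cycle meets at most one blade, so the connection is admissible. By symmetry, $Y$ depends only on the bits. Simulate the smoothing algorithm, reading bit $j$ when it reads $e_j$.

Fix the bits, the coins and the $e_i$ for $i\ne j$. Suppose that the run with zero angles in blade $j$ reads $r$ of its edges. The true run agrees with that run until $e_j$ is read. So it reads $e_j$ with probability $r/b$, and reads on average at least $\sum_{t<r}(1-t/b)\ge r/2$ edges of the blade. The cost is thus at least $b/2$ times the expected number of bits read. Lemma~\ref{lem:count} and $|E|\le3sb$ conclude the proof. \qed

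\section{Proofs of the upper bounds}\label{app:upper}

\subsection{Well-connected pieces}

Set
$$\kappa=\frac1{16\log_2n},\qquad \ell=\lceil4\kappa^{-2}\ln(2n^2)\rceil=O(\log^3n),\qquad\delta_0=160k\ell^3 .$$
The volume of a set of nodes is the sum of their degrees. A graph has conductance at least $\kappa$ if at least $\kappa\,\mathrm{vol}(A)$ edges leave each set $A$ having at most half of the volume. We use a variant of the standard expander decomposition (see \emph{e.g.}~\cite{ST}).

\begin{lemma}\label{lem:dec}
$E$ can be partitioned into a set of at most $\sum_v\min\{d_v,4\delta_0\}$ edges and subgraphs called pieces, with each node in $O(\log^2n)$ pieces. Each piece $H$, with $n_H$ nodes, has conductance at least $\kappa$, minimum degree at least $\delta$ and at most $8\delta n_H$ edges, for some $\delta\ge\delta_0$ depending on $H$.
\end{lemma}

\begin{proof}
The $t$-core of a graph is its largest subgraph of minimum degree at least $t$. Let $\delta=2^j\delta_0$ decrease to $\delta_0$, starting from the least $j\ge0$ with $8\delta\ge n$. At the start of stage $\delta$, the graph of unassigned edges has an empty $8\delta$-core. Its subgraphs therefore have at most $8\delta$ edges per node.

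While its $4\delta$-core is nonempty, take a copy of this core, with $m'$ edges and at most $m'/(2\delta)$ nodes. Apply two operations to the copy for as long as possible: delete a node of degree less than $\delta$, or delete the edges of a cut that violates conductance $\kappa$ in a component. The first operation loses at most $m'/2$ edges in total. For the second, charge $\kappa$ to each edge end on the side of smaller volume. An end is charged at most $2\log_2n$ times, so at most $4\kappa m'\log_2n=m'/4$ edges are lost. The surviving components become pieces, and the lost edges remain unassigned.

The pieces of one round are node-disjoint, and the next $4\delta$-core has at most $3m'/4$ edges. So each of the $O(\log n)$ stages has $O(\log n)$ rounds. At the end the $4\delta_0$-core is empty, and removing nodes of degree less than $4\delta_0$ one at a time bounds the number of remaining edges.
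\end{proof}

Fix a piece $H$, with degrees $d_H(u)$. Let $K$ be its lazy random walk, with stationary law $\nu\propto d_H$. Write $\mathcal D_H(\varphi)=\sum_{uv\in E(H)}(\varphi_u-\varphi_v)^2$. By Cheeger's inequality, the normalized Laplacian of $H$ has spectral gap at least $\kappa^2/2$. The Poincar\'e and mixing inequalities~\cite[Chapters 12--13]{LP} then give
\begin{equation}\label{eq:poinc}
\sum_ud_H(u)(\varphi_u-\nu(\varphi))^2\le\ell\,\mathcal D_H(\varphi),\qquad\Big|\frac{K^\ell(u,z)}{\nu(z)}-1\Big|\le n^2e^{-\kappa^2\ell/4}\le\frac12 .
\end{equation}

A \emph{bridge system} is built as follows. Draw $z\sim\nu$. For each $0\le t<\ell$ and each $v$ with $K^{\ell-t}(v,z)>0$, independently draw a successor of $v$ at time $t$, with law $K(v,\cdot)K^{\ell-t-1}(\cdot,z)/K^{\ell-t}(v,z)$. This uses at most $\ell n_H$ edges, and leads every node $u$ to $z$ in $\ell$ steps. Averaged over $z$, the bridge from $u$ has density at most $2$ with respect to the lazy walk, by~\eqref{eq:poinc}. A lazy step enters a set $X$ from outside with probability at most $|X|/(2\delta)$. Therefore
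\begin{equation}\label{eq:hit}
\prb(\text{the bridge from $u$ meets }X)\le\ell|X|/\delta\qquad(u\notin X).
\end{equation}
In particular, if $|X|<\delta/(2\ell)$, any two nodes of $H-X$ are joined in $H-X$ by a path of length at most $2\ell$.

\subsection{What the sampling condition forces}

Condition~\eqref{eq:cond} enters the upper bound only through the next lemma. Put $\alpha_0=80\ell^3/\delta$, so that $2\alpha_0\le1/k$.

\begin{lemma}\label{lem:chain}
Let $\theta$ be admissible and $\alpha\in[\alpha_0,\pi]$. There is a set $X_\alpha$ of at most $10\ell/\alpha$ nodes such that every closed walk $w$ of length at most $3\ell$ in $H-X_\alpha$ has $|\theta(w)|\le\alpha$.
\end{lemma}

\begin{proof}
Call a simple cycle $C$ \emph{heavy} if its length $|C|$ is at most $3\ell$ and $|\theta_C|>\alpha|C|/(3\ell)$. Let $X_\alpha$ be the node set of a maximal family of disjoint heavy cycles. A closed walk splits into simple cycles and backtracks, so the claim on walks follows from maximality.

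Suppose that $|X_\alpha|>3\pi\ell/\alpha$. Take a minimal subfamily $C_1,\dots,C_r$ of total length $T>3\pi\ell/\alpha$. Then $T\le3\pi\ell/\alpha+3\ell\le19\ell/\alpha$, and $\sum_j|\theta_{C_j}|>\pi$. Each term is at most $\pi/2$, so $r\ge3$.

Pick distinct nodes $s_j,t_j$ on $C_j$. Join $t_j$ to $s_{j+1}$ for each $j$ modulo $r$ in turn, by a path of length at most $2\ell$ that avoids the earlier paths and all other nodes of the $r$ cycles. This is possible, because the number of forbidden nodes is at most
$$T+2\ell r\le2\ell T\le38\ell^2/\alpha<\delta/(2\ell).$$
Choosing one of the two arcs from $s_j$ to $t_j$ in each $C_j$ now produces a simple cycle. Choose the initial arcs so that switching arc $j$ adds $+|\theta_{C_j}|$ to its angle, and switch them one by one. By~\eqref{eq:cond}, the angle always lies in $[-\pi/2,\pi/2]$ modulo $2\pi$. A step of size at most $\pi/2$ cannot cross the complementary half-circle. Hence $\sum_j|\theta_{C_j}|\le\pi$, a contradiction.
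\end{proof}

\subsection{Proof of Proposition~\ref{prop:learn}}

Read all edges outside the pieces, and set $\hat\theta=\theta$ there. In each piece $H$, we first predict the angles and then repair the prediction.

\medskip\noindent\emph{Prediction.} We use a vote among paths, as is done for signs in~\cite{MT}. Read the edges of $J=O(\log n)$ independent bridge systems. Each provides a guess for $\theta(u,v)$: the angle of the bridge from $u$, minus that of the bridge from $v$. The error of this guess is the angle of a closed walk of length at most $2\ell+1$. For one orientation of each edge, let $\tilde\theta(u,v)$ be the midpoint of a shortest arc containing more than half of the guesses.

Let $\alpha=2^j\alpha_0\le\pi$ with $j\ge0$, and let $u,v\notin X_\alpha$. By~\eqref{eq:hit} and Lemma~\ref{lem:chain}, a guess has error at most $\alpha$ with probability at least $1-20\ell^2/(\alpha\delta)\ge3/4$. By Hoeffding's inequality, more than half of the guesses do, except with probability $e^{-J/8}$. The chosen arc then has length at most $2\alpha$ and contains one of them, so $|\theta(u,v)-\tilde\theta(u,v)|\le2\alpha$. Take a union bound over all edges and the $O(\log n)$ values of $\alpha$. With probability at least $1-1/(2n)$, in every piece and for every $b\in[2\alpha_0,\pi]$,
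\begin{equation}\label{eq:cover}
\text{some set of at most $40\ell/b$ nodes meets all edges with }|\theta-\tilde\theta|>b .
\end{equation}

\noindent\emph{Repair.} Call an edge \emph{wrong} if $|\theta-\tilde\theta|>1/k$. We build a matching of wrong edges from random samples, as in~\cite{LMSV}. Scan the nodes $u$ of $H$, none of which is initially \emph{open}. If $u$ is not open, read $\lceil4k\ln n\rceil$ independent uniform edges of $H$ at $u$. If one of them is wrong and its other end $v$ is not open, choose one such edge, open $u$ and $v$, and read all their edges in $H$. Under~\eqref{eq:cover}, this matching has at most $40\ell k$ edges. We stop the scan if that number would be exceeded. Finally, let $\hat\theta=\theta$ on the edges read, and $\hat\theta=\tilde\theta$ elsewhere.

The two steps read $\tO(kn_H)$ edges. Each node of a piece has $d_v\ge k$ and lies in $O(\log^2n)$ pieces, so the total is as claimed.

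Suppose that, at its turn, a node $u$ that is not open has more than $d_H(u)/k$ wrong edges to nodes that are not open. It misses all of them with probability at most $n^{-4}$. There are at most $n^2$ pairs $(H,u)$. Put $\eta_e=|\theta_e-\hat\theta_e|$. With probability at least $1-1/n$, therefore, \eqref{eq:cover} holds and each node $u$ of each piece has at most $d_H(u)/k$ edges with $\eta_e>1/k$. We work on this event.

\medskip\noindent\emph{The quadratic bound.} Let $Z_u$ be the sum of $\eta_e^2$ over the edges of $H$ at $u$. Then
$$Z_u\le d_H(u)(k^{-2}+\pi^2/k)\le11d_H(u)/k.$$
Let $N(b)$ count the edges of $H$ with $\eta_e>b$. It is always at most $8\delta n_H$. By~\eqref{eq:cover}, it is at most $40\ell n_H/b$ for $b\ge2\alpha_0$, and at most $40\ell n_H/(kb)$ for $b\ge1/k$. Hence
$$\frac12\sum_uZ_u=\int_0^\pi2bN(b)\,db\le8\delta n_H(2\alpha_0)^2+80(1+\pi)\frac{\ell n_H}k=O\Big(\frac{\ell^3n_H}k\Big).$$
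Since $\delta\ge\ell$, Equation~\eqref{eq:poinc} gives $n_H\nu(\varphi)^2\le2\sum_{u\in H}\varphi_u^2+2\mathcal D_H(\varphi)$. Using~\eqref{eq:poinc} once more,
$$\sum_uZ_u\varphi_u^2\le2\sum_uZ_u(\varphi_u-\nu(\varphi))^2+2\nu(\varphi)^2\sum_uZ_u\le O\Big(\frac{\ell^3}k\Big)\Big(\sum_{u\in H}\varphi_u^2+\mathcal D_H(\varphi)\Big).$$
Summing over the pieces proves~\eqref{eq:form}, with $P=O(\ell^3\log^2n)$. \qed

\subsection{Proof of Proposition~\ref{prop:upper}}

Let $k=\lceil(1+1/q)/\eps\rceil$. If $k>n$, read every edge and return $f_\theta$. Otherwise, obtain $\hat\theta$ from Proposition~\ref{prop:learn}. Put $\Lambda=3\ln n$ and $m=\lceil20P\Lambda^2/\eps\rceil$. Draw $m$ fresh systems of stacks, let $w_x^j$ be the killed walk from $x$ in system $j$, and return
$$\check f(x)=f_{\hat\theta}(x)+\frac1m\sum_{j=1}^m\big(e^{-i\theta(w_x^j)}-e^{-i\hat\theta(w_x^j)}\big)\,g(\mathrm{end}(w_x^j)).$$
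By~\eqref{eq:FK}, this is unbiased conditionally on $\hat\theta$. By Appendix~\ref{app:walks} and~\eqref{eq:diag}, the walks cost at most $W(m)\le\sum_v\min\{d_v,m(1+1/q)\}$. The total cost is thus as claimed.

It remains to bound the variance. Assume~\eqref{eq:form}. Let $\eta(u,v)=-\eta(v,u)\in[-\pi,\pi]$ represent $\theta-\hat\theta$, and let $S$ be the real sum of $\eta$ along the killed walk. A term of the correction has modulus at most $|S|$. We will show that
\begin{equation}\label{eq:S}
\E_xS^2\le10P\Lambda^2\eps\qquad\text{for all }x,
\end{equation}
using discrete forms of the classical logarithmic and Caccioppoli estimates.

Sums $\sum_e$ run over one orientation $e=(u,v)$ of each edge. Write $\nabla\varphi=\varphi_v-\varphi_u$ and $\bar\varphi=(\varphi_u+\varphi_v)/2$. Let $\gamma_v=\Gamma_{xv}>0$, so that $(L+Q)\gamma=\one_{\{x\}}$ and $\sum_vq_v\gamma_v=1$. Pair this equation with $\ln\gamma$. The logarithmic mean is at most the arithmetic mean, so Jensen's inequality gives
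$$\sum_e\frac{(\nabla\gamma)^2}{\bar\gamma}\le\sum_e\nabla\gamma\,\nabla\ln\gamma=\sum_vq_v\gamma_v\ln\frac{\gamma_x}{\gamma_v}\le\ln\Big(\gamma_x\sum_vq_v\Big)\le\Lambda .$$
The last step uses $\gamma_x\le1+1/q\le n$ and $\sum_vq_v\le n^2$. Next, apply~\eqref{eq:form} to $\varphi=\sqrt\gamma$. As $\sum_v\gamma_v\le1/q$ and $(\nabla\sqrt\gamma)^2\le(\nabla\gamma)^2/\bar\gamma$,
$$\sum_e\bar\gamma\,\eta^2\le\frac Pk\Big(\frac1q+\Lambda\Big)\le P\Lambda\eps=:\sigma^2 .$$

The mean $h(x)=\E_xS$ equals $\sum_u\gamma_u\sum_{v\sim u}\eta(u,v)=-\sum_e\eta\nabla\gamma$. The two bounds above hold for every $x$, so $\|h\|_\infty\le\sigma\sqrt\Lambda$ by Cauchy--Schwarz. It follows that $\sum_e\bar h^2(\nabla\gamma)^2/\bar\gamma\le\sigma^2\Lambda^2$. Moreover $[(L+Q)h](u)=\sum_{v\sim u}\eta(u,v)$, and pairing this equation with $\gamma h$ yields
$$\sum_e(\nabla h+\eta)(\bar\gamma\nabla h+\bar h\nabla\gamma)=-\sum_vq_v\gamma_vh_v^2\le0 .$$
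With $I^2=\sum_e\bar\gamma(\nabla h)^2$, Cauchy--Schwarz gives $I^2\le\sigma I+(I+\sigma)\sigma\Lambda$, and hence $I\le3\sigma\Lambda$. Finally, expand $S^2$ and use the Markov property:
\begin{align*}
\E_xS^2&=\sum_u\gamma_u\sum_{v\sim u}\big(\eta(u,v)^2+2\eta(u,v)h_v\big)\\
&=2\sum_e\bar\gamma\eta^2+2\sum_e\eta\,(\bar\gamma\nabla h-\bar h\nabla\gamma)\le2\sigma^2+6\sigma^2\Lambda+2\sigma^2\Lambda\le10\sigma^2\Lambda .
\end{align*}
This is~\eqref{eq:S}, and the conditional variance of $\check f(x)$ is at most $\eps^2/2$.

Inequality~\eqref{eq:form} fails with probability at most $1/n\le\eps$, and the conditional variance is then at most $4/m\le\eps/5$. Altogether $\E|\check f(x)-f_\theta(x)|^2\le\eps^2$. The last claim of the proposition follows from~\eqref{eq:diag} and Proposition~\ref{prop:lower}a). \qed

\end{document}
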